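# EXACT PARAMETER REGIONS OF FIRST-ORDER METHODS ARE UNDECIDABLE

Claude

*Autonomous unpublished manuscript*

## Abstract

For the generalized optimistic gradient method, the parameters that give convergence on all monotone Lipschitz operators are known exactly, because a Lyapunov function and a planar rotation lead to the same boundary. We show that no procedure can determine such regions for stationary first-order methods in general. Every recursively enumerable union of rational open balls is the exact convergence region of a family of methods whose coefficients are polynomials in the parameters. Convergence on all monotone $1$-Lipschitz operators is therefore undecidable, even for a fixed amount of memory and a fixed number of operator calls, and even among methods that converge on every affine operator in the class. A sharp parameter threshold can be a noncomputable number. The same results hold for co-hypomonotone operators with $-1<\rho L<1$ and for strongly monotone operators. In the strongly monotone case we also prove the converse, which identifies all possible regions of linear convergence. The proof matches a Lyapunov argument with a nonlinear cycle, obtained from an extension theorem that preserves monotonicity and the Lipschitz constant simultaneously.

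## 1 Introduction

Extragradient, optimistic gradient and their momentum variants solve $F(x)=0$ by repeating a fixed linear rule. Such a *stationary method* keeps an iterate $x_k$ in a real Hilbert space $\mathcal H$, together with $n$ memory vectors, the columns of a linear map $E_k:\mathbb R^n\to\mathcal H$. One iteration makes $N$ operator calls:

$$
\begin{aligned}
y_i&=x_k+E_ka_i+\sum_{j<i}b_{ij}F(y_j)\qquad(1\le i\le N),\\
x_{k+1}&=x_k+E_ka_0+\sum_j b_{0j}F(y_j),\qquad
E_{k+1}=E_k\Theta+\sum_jF(y_j)c_j^\top .
\end{aligned}\tag{1}
$$

The coefficients $a_i,c_j\in\mathbb R^n$, $b_{ij}\in\mathbb R$ and $\Theta\in\mathbb R^{n\times n}$ do not depend on $k$ or $F$. The generalized optimistic gradient method (GOGD), $x_{k+1}=x_k-(\alpha+\beta)F(x_k)+\beta F(x_{k-1})$, is an example with $n=N=1$.

Anonymous (2027) found the exact parameter region of GOGD. For positive parameters, it converges on all monotone $1$-Lipschitz operators if and only if $\alpha<2\beta(1-\beta^2)/(1+\beta^2)$. Sufficiency comes from a Lyapunov function discovered by computer, and necessity from a linear operator. Both searches can be automated, which suggests that sufficiently good software could find the exact region of any method of the form (1).

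We prove that this is impossible. Every set that an algorithm can exhaust by rational open balls is the exact region of some family of methods. Such sets can encode the halting problem. All methods in our families converge on affine operators, so spectral tests cannot distinguish the convergent ones from the others.

The proof starts from the fact that $F$ and $I-F$ both have convex level sets. Used alternately, these two properties propagate finitely many values of $F$ to points that are never queried. We arrange for this propagation to evaluate a given polynomial at all nonnegative integer points. If the polynomial takes a positive value, the propagation forces the memory of our method to contract. If it does not, we construct an operator on which the method cycles.

## 2 Related work

Exact regions for bilinear games were obtained by Zhang & Yu (2020), and Azizian et al. (2020) design methods from the spectrum of the operator. Rotations give the sharp nonlinear boundary for GOGD (Anonymous, 2027) and for forward-reflected-backward splitting (Shehu, 2026).

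Performance estimation (Drori & Teboulle, 2014), integral quadratic constraints (Lessard et al., 2016) and automated Lyapunov analysis (Upadhyaya et al., 2025) search for convergence proofs. Goujaud et al. (2023) search for cycles. The exactness of these searches depends on interpolation theorems.

The closest earlier result is Ryu et al. (2020, Proposition 3). It gives three points that satisfy the monotonicity and Lipschitz inequalities but admit no monotone extension with that Lipschitz constant, because zero sets are convex. Our propagation argument iterates this obstruction. Rubbens et al. (2023) note the absence of interpolation conditions for this class. Rubbens et al. (2025) derive stronger necessary conditions, as do Krivchenko et al. (2026) for saddle functions. These works leave open whether better inequalities could make the analysis exact.

Biconvex sets were studied by Aumann & Hart (1986). The four-step loop in Section 4 adapts the square configurations of that paper and of Tartar (1993). Basu et al. (2026) prove semialgebraicity of certain related hulls. Undecidability is known for specified dynamical systems, such as switched linear systems (Blondel & Tsitsiklis, 2000). In our problem the input consists only of the linear rule (1), while the nonlinearity ranges over a fixed convex class in all dimensions.

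## 3 Main results

We normalize the Lipschitz constant to one, include $0$ in $\mathbb N$, and write $\|E\|$ for the Frobenius norm.

**Assumption 3.1.** The numbers $\mu,\rho$ are rational, and either $\mu=0$ and $-1<\rho<1$, or $\rho=0$ and $0<\mu<1$. The class $\mathcal F$ consists of the maps $F:\mathcal H\to\mathcal H$, on arbitrary real Hilbert spaces, such that for all $x,y$,

$$
\begin{aligned}
\|F(x)-F(y)\|&\le\|x-y\|,\\
\langle F(x)-F(y),x-y\rangle&\ge\mu\|x-y\|^2-\rho\|F(x)-F(y)\|^2.
\end{aligned}\tag{2}
$$

The monotone case is $\mu=\rho=0$. A method *converges on* $\mathcal F$ if, for every $F\in\mathcal F$ with a zero and every initial state $(x_0,E_0)$, the sequence $(x_k)$ converges weakly to a zero. For $\mu>0$ there is a unique zero $x_\star$, and we set $\mathcal V_k=\|x_k-x_\star\|^2+\|E_k\|^2$. The method *converges linearly* if $\mathcal V_k\le C\theta^k\mathcal V_0$, with $C$ and $\theta<1$ independent of $F$ and of the initial state.

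A *polynomial family* $(\mathsf M_\tau)_{\tau\in[0,1]^q}$ consists of methods (1), with common $n$ and $N$, whose coefficients belong to $\mathbb Q[\tau]$. A set $\mathcal O\subset[0,1]^q$ is *effectively open* if it is the union of the balls $\{\tau\in[0,1]^q:\|c\tau-a\|<b\}$ over a recursively enumerable set of triples, with $a\in\mathbb N^q$ and $b,c$ positive integers.

**Theorem 3.2.** *Suppose Assumption 3.1 holds and $\mathcal O\subset[0,1]^q$ is effectively open. There is a polynomial family for which the following statements are equivalent:*

(i) $\tau\in\mathcal O$;

(ii) *$\mathsf M_\tau$ converges on $\mathcal F$.*

*The family also has the following properties.*

(a) *For $\tau\in\mathcal O$, the memory decays geometrically, and the increments and residuals $F(x_k)$ are square summable. If $\mu>0$, the convergence is linear.*

(b) *There are one operator $F\in\mathcal F$ on $\mathbb R^n$ with $F(0)=0$ and one initial state such that, for every $\tau\notin\mathcal O$, the orbit has period two, $x_0\ne x_1$, and $\|F(y_i)\|\ge1$ at every query.*

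(c) *For every $\tau$, the method converges on the affine members of $\mathcal F$. For every $F\in\mathcal F$, its fixed states are exactly the pairs $(x_\star,0)$ with $F(x_\star)=0$.*

To describe the consequence for computer-assisted proofs, call a period-two orbit of (1) in $\mathbb R^n$ with $x_0\neq x_1$ a *pseudo-cycle* if it is generated by vectors $g_i$ in place of $F(y_i)$, where $\|g_i\|\ge1$ and the pairs $(y_i,g_i)$ and $(0,0)$ satisfy (2) pairwise. A pseudo-cycle rules out every convergence proof that applies (2) only among the query points and a zero, whatever its Lyapunov function or history length.

**Corollary 3.3.** *Suppose Assumption 3.1 holds.*

(a) *For some fixed $n$ and $N$, no algorithm decides whether a method (1) with rational coefficients converges on $\mathcal F$. This remains true among methods with property (c) of Theorem 3.2.*

(b) *Some one-parameter polynomial family converges on $\mathcal F$ exactly when $\tau<\Omega$, where $\Omega\in(0,1)$ is not computable.*

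(c) *Some method with rational coefficients converges on $\mathcal F$ and has a pseudo-cycle.*

For linear convergence, Theorem 3.2 accounts for every region that can occur.

**Theorem 3.4.** *Suppose Assumption 3.1 holds with $\mu>0$. A subset of $[0,1]^q$ is the exact region of linear convergence of a polynomial family if and only if it is effectively open.*

The construction also applies to interpolation.

**Proposition 3.5.** *Under Assumption 3.1, there are $n$ and a finite set $\mathcal D\subset\mathbb Q^n\times\mathbb Q^n$ such that no algorithm decides, given $z\in\mathbb Q^n$, whether some $F\in\mathcal F$ on $\mathbb R^n$ interpolates $\mathcal D\cup\{(z,\mu z)\}$.*

Section 4 associates a method with each polynomial. Sections 5 and 6 determine exactly when it converges. Appendix A.1 derives the results above from that characterization.

## 4 The method and its parameters

Let $W$ be the space of real polynomials in $s$ variables of degree at most $D$, with the monomials as an orthonormal basis. Write $\mathbf 1$ for the constant polynomial. The parameter of our method is a polynomial $p\in W$ with coefficients in $[-1,1]$.

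### 4.1 A finite configuration

Let $e_i$ denote coordinate vectors. Define linear maps on $W$ by $(A_iw)(\nu)=w(\nu+e_i)$ for $i\le s$, and $A_{s+1}w=w(0)\mathbf 1$. Set $m=s+2$ and $Y=W\times W$. The maps

$$
\Pi_i(w,w')=(0,\,w'+A_iw)\quad(i<m),\qquad \Pi_m(w,w')=(w+32w',\,0)\tag{3}
$$

on $Y$ satisfy $\Pi_i^2=\Pi_i$.

Let $U=\mathbb R^m\times Y$ and $V=\mathbb R^m$. Identify $U\times V$ with $\mathbb R^n$, with coordinate vectors $f_1,\dots,f_n$, and write its points as $z=(u;v)=(a,y;v)$. Two points are *aligned* if they have the same $u$ or the same $v$. A set is *biconvex* if it contains the segment between any two of its aligned points.

Let $Q$ be the cube $[-1,1]^{\dim Y}$. The finite set $S$ consists of the origin, the points $(e_i,0;0)$, $(0,0;e_i)$ and $(-e_i,0;e_i)$, and the points

$$
(2e_i,\Pi_iy-y;\,0),\qquad (e_i,\tfrac12\Pi_iy;\,2e_i),\qquad(0,\tfrac14\Pi_iy;\,-e_i),\tag{4}
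$$

where $1\le i\le m$ and $y$ is either zero or a vertex of $Q$. Every point of $S$ is joined to the origin by a chain of aligned pairs in $S$. Finally, set

$$
z_p=(0,(p,0);0),\qquad t=(0,(\mathbf 1,0);0).
$$

The vector $t$ is one of the $f_i$.

**Lemma 4.1.** *If $p$ takes a positive value on $\mathbb N^s$, every biconvex set $Z\supset S\cup\{z_p\}$ contains the segment $[0,2t]$.*

*Proof.* The sections of $Z$ with fixed $v$ are convex, so $Z$ contains the points (4) for all $y\in Q$. The set $X=\{y:(0,y;0)\in Z\}$ is convex and contains $0$ and $(p,0)$.

Let $y\in X\cap Q$. Take successive midpoints with the first point in (4), the second point in (4), the point $(-e_i,0;e_i)$, and the third point in (4). Each pair is aligned, and we obtain

$$
(0,y;0)\to(e_i,\tfrac12\Pi_iy;0)\to(e_i,\tfrac12\Pi_iy;e_i)\to(0,\tfrac14\Pi_iy;e_i)\to(0,\tfrac14\Pi_iy;0).
$$

Thus $\Pi_iy/4\in X$, and the cone generated by $X$ is invariant under every $\Pi_i$. Since $\Pi_m\Pi_i(w,0)=(32A_iw,0)$ for $i<m$, this cone contains $(p(\nu)\mathbf 1,0)$ for every $\nu\in\mathbb N^s$.

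Hence $(\lambda\mathbf 1,0)\in X$ for some $\lambda\in(0,1]$. For any such $\lambda$, applying $\Pi_{s+1}/4$ and then $\Pi_m/4$ gives $(2\lambda\mathbf 1,0)\in X$. Repeated doubling and convexity give $(\mathbf 1,0)\in X$, and one more doubling completes the proof. □

### 4.2 Tests and updates

Put $\rho_+=\max\{\rho,0\}$. For $F\in\mathcal F$, define

$$
G_0=F-\mu I,\qquad G_1=\tfrac12(I-F).
$$

By (2), each of $F$, $G_0$ and $G_1$ is $1$-Lipschitz and $\rho_+$-co-hypomonotone, meaning that it satisfies (2) with constants $(0,\rho_+)$.

A *test* is a triple $(z,z',\sigma)$ with $z,z'\in\mathbb R^n$ and $\sigma\in\{0,1\}$. Its *residual* at the state $(x,E)$ is

$$
G_\sigma(x+Ez)-G_\sigma(x+Ez').\tag{5}
$$

Let $\delta\in(0,1)$ and $z_0\in\mathbb R^n$ be rational constants independent of $p$. They will be chosen in Section 6, and their values play no role in Section 5. We use the following tests, in a fixed order:

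- $(z,z',0)$ for $z,z'\in S$ with the same $v$, and $(z,z',1)$ for $z,z'\in S$ with the same $u$;
- $(z_p,0,0)$;
- $(t+\delta f_i,\,t,\,1)$ and $(2t+\delta f_i,\,2t,\,0)$ for $1\le i\le n$.

To reduce a residual we use an inexact proximal step, in the manner of Solodov & Svaiter (1999), Alacaoglu et al. (2024) and Pethick et al. (2025). Fix a rational $\beta\in(\rho_+,1)$, put $\alpha=(\beta-\rho_+)/2$, and choose $J$ with $\beta^{J+1}\le\alpha/4$. For a map $G$, define

$$
w_0=x,\qquad w_{j+1}=x-\beta G(w_j),\qquad T_G(x)=x-\alpha G(w_J).\tag{6}
$$

Fix a rational $\gamma>0$ such that $\gamma\|z-z'\|^2\le1$ for every test and every $p$. Given $(x,E)$, a *sweep* keeps $x$ fixed and performs the following update for each test in turn:

$$
\begin{gathered}
\ell=z-z',\qquad G(w)=G_\sigma(x+Ez'+w)-G_\sigma(x+Ez'),\\
\eta=T_G(E\ell)-E\ell,\qquad E\leftarrow E+\gamma\,\eta\,\ell^\top .
\end{gathered}\tag{7}
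$$

Denote the result by $\operatorname{Sw}(x,E)$. Let $P(u;v)=(0;v)$ and $P_\mu=\mu I+(1-\mu)P$. The method $\mathsf M_p$ is

$$
x_{k+1}=T_{F-E_kP_\mu z_0}(x_k)-2E_kz_0,\qquad E_{k+1}=-\operatorname{Sw}(x_k,E_k),\tag{8}
$$

where $F-E_kP_\mu z_0$ is $F$ shifted by a constant vector. Expanding (6) and (7) puts (8) in the form (1). Its coefficients are polynomials over $\mathbb Q$ in the coefficients of $p$, and $n,N$ do not depend on $p$.

## 5 Lyapunov analysis and convergence

The potential for the memory is $\|E\|^2$. Its decrease controls the test residuals, and Lemma 4.1 will show that those residuals control $\|E\|$. Constants in this section may depend on the method, but not on $F$ or $\mathcal H$.

### 5.1 One-step inequalities

**Lemma 5.1.** *Let $G$ be $1$-Lipschitz and $\rho_+$-co-hypomonotone. Then $\|G(x)\|\le(4/\alpha)\|T_G(x)-x\|$. Every zero $x_\star$ of $G$ is fixed by $T_G$ and satisfies*

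$$
\|T_G(x)-x_\star\|^2\le\|x-x_\star\|^2-\|T_G(x)-x\|^2 .
$$

*Proof.* Put $g=G(w_J)$ and $h=w_J-w_{J+1}$, so that $x-w_J=\beta g-h$. The inner iteration is a $\beta$-contraction, whence $\|h\|\le\beta^{J+1}\|G(x)\|\le\frac\alpha4\|G(x)\|$. Therefore

$$
\|G(x)\|\le\|g\|+\|x-w_J\|\le2\|g\|+\tfrac12\|G(x)\|.
$$

This gives $\|G(x)\|\le4\|g\|$ and $\|h\|\le\alpha\|g\|$. Consequently,

$$
\langle g,x-x_\star\rangle=\langle g,w_J-x_\star\rangle+\langle g,\beta g-h\rangle\ge(\beta-\rho_+-\alpha)\|g\|^2=\alpha\|g\|^2 .
$$

Expanding $\|x-\alpha g-x_\star\|^2$ proves the inequality. If $G(x)=0$, all $w_j$ equal $x$, so $T_G(x)=x$. □

Let $\mathcal R(F,x,E)$ be the sum of the squared norms of all residuals (5).

**Lemma 5.2.** *There is $c>0$ such that, for all $F\in\mathcal F$ and all $(x,E)$,*

$$
\|\operatorname{Sw}(x,E)\|^2\le\|E\|^2-c\,\mathcal R(F,x,E).\tag{9}
$$

*If $\mathcal R(F,x,E)=0$, then $\operatorname{Sw}(x,E)=E$.*

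*Proof.* The map $G$ in (7) vanishes at $0$. Lemma 5.1 and $\gamma\|\ell\|^2\le1$ give

$$
\|E+\gamma\eta\ell^\top\|^2\le\|E\|^2+\gamma\big(\|E\ell+\eta\|^2-\|E\ell\|^2\big)\le\|E\|^2-\gamma\|\eta\|^2 .
$$

A sweep therefore decreases $\|E\|^2$ by at least $\gamma\sum_l\|\eta_l\|^2$, where $\eta_l$ is the correction for test $l$.

At the moment test $l$ is processed, its residual is $G(E\ell)$, whose norm is at most $4\|\eta_l\|/\alpha$. By then $E$ has moved by at most $\sqrt\gamma\sum_{i<l}\|\eta_i\|$. Since (5) is Lipschitz in $E$, the residuals at the start of the sweep satisfy $\mathcal R\le C\sum_l\|\eta_l\|^2$. This proves (9). If all residuals vanish, the corrections vanish one after another. □

### 5.2 An error bound

We need a stable version of the convexity of level sets.

**Lemma 5.3.** *Let $H_j$ be $1$-Lipschitz, $\rho_+$-co-hypomonotone maps on Hilbert spaces. Suppose that $\|x_j-x_j'\|$ is bounded and $\|H_j(x_j)-H_j(x_j')\|\to0$. Then $\|H_j(\bar x_j)-H_j(x_j)\|\to0$ for any $\bar x_j\in[x_j,x_j']$.*

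*Proof.* Subtract constants so that $H_j(x_j)=0$. By the contraction principle, there is $w_j$ with $w_j+\beta H_j(w_j)=\bar x_j$. The vector $g_j=H_j(w_j)$ satisfies

$$
(1-\beta)\|g_j\|\le\|H_j(\bar x_j)\|\le2\|g_j\|,
$$

so $\|g_j\|$ is bounded. Co-hypomonotonicity shows that both $\langle g_j,w_j-x_j\rangle$ and $\langle g_j,w_j-x_j'\rangle$ are at least $-\rho_+\|g_j\|^2-o(1)$. Averaging with the weights that define $\bar x_j$ gives $-\beta\|g_j\|^2\ge-\rho_+\|g_j\|^2-o(1)$. Hence $\|g_j\|\to0$. □

Let $\mathcal F_p=\mathcal F$ if $p$ takes a positive value on $\mathbb N^s$. Otherwise, let $\mathcal F_p$ consist of the affine members of $\mathcal F$.

**Lemma 5.4.** *There is $c>0$ such that $\mathcal R(F,x,E)\ge c\|E\|^2$ for all $F\in\mathcal F_p$ and all $(x,E)$.*

*Proof.* Suppose not. The substitution $F\mapsto(F(x+\lambda\,\cdot)-F(x))/\lambda$ preserves $\mathcal F_p$ for $\lambda>0$. We may thus find $F_j\in\mathcal F_p$ and $E_j$ with

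$$
F_j(0)=0,\qquad\|E_j\|=1,\qquad\mathcal R(F_j,0,E_j)\to0 .
$$

Define

$$
\Delta_j(z)=F_j(E_jz)-E_jP_\mu z,\qquad Z=\{z:\|\Delta_j(z)\|\to0\}.
$$

Form $G_0$ and $G_1$ from $F_j$. If $z,z'$ have the same $v$, then $\Delta_j(z)-\Delta_j(z')=G_0(E_jz)-G_0(E_jz')$. If they have the same $u$, this difference is $-2(G_1(E_jz)-G_1(E_jz'))$. Lemma 5.3 therefore shows that $Z$ is biconvex. Since $0\in Z$, the first two groups of tests show that $Z\supset S\cup\{z_p\}$.

We claim that $[0,2t]\subset Z$. If $p$ takes a positive value, this is Lemma 4.1. Otherwise each $F_j$ is linear, so $Z$ is a subspace, and differences of points of the third type in (4), with $i=m$, span a space containing $t$.

In particular, $t$ and $(1+\delta)t$ belong to $Z$, so

$$
F_j((1+\delta)E_jt)-F_j(E_jt)=\mu\delta E_jt+o(1).
$$

The test $(t+\delta t,t,1)$ says that the same difference is $\delta E_jt+o(1)$. Since $\mu<1$, we obtain $\|E_jt\|\to0$.

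By Lipschitz continuity, the last group of tests now gives both

$$
F_j(\delta E_jf_i)=\delta E_jf_i+o(1)\qquad\text{and}\qquad F_j(\delta E_jf_i)=\mu\delta E_jf_i+o(1).
$$

Thus $\|E_jf_i\|\to0$ for every $i$, contradicting $\|E_j\|=1$. □

### 5.3 Summability and convergence

**Theorem 5.5.** *The method $\mathsf M_p$ converges on $\mathcal F_p$, with the conclusions of Theorem 3.2(a). For every $F\in\mathcal F$, its fixed states are exactly the pairs $(x_\star,0)$ with $F(x_\star)=0$.*

*Proof.* Lemmas 5.2 and 5.4 give $\|E_{k+1}\|\le\theta\|E_k\|$ for some $\theta<1$. Shifting $F$ by a constant $h$ changes each point in (6) by $O(\|h\|)$, so

$$
\|x_{k+1}-T_F(x_k)\|\le C\theta^k\|E_0\|.\tag{10}
$$

For each zero $x_\star$, Lemma 5.1 then gives $\|x_{k+1}-x_\star\|\le\|x_k-x_\star\|+C\theta^k\|E_0\|$. Hence $(x_k)$ is bounded and $\|x_k-x_\star\|$ converges. Using boundedness in the same lemma yields

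$$
\|x_{k+1}-x_\star\|^2\le\|x_k-x_\star\|^2-\|T_F(x_k)-x_k\|^2+O(\theta^k).
$$

Thus $T_F(x_k)-x_k$ is square summable. By Lemma 5.1 and (10), so are $F(x_k)$ and $x_{k+1}-x_k$.

Let $\bar x$ be a weak cluster point, and solve $w+\beta F(w)=\bar x$. Passing to the limit along the relevant subsequence in

$$
\langle F(w)-F(x_k),w-x_k\rangle\ge-\rho_+\|F(w)-F(x_k)\|^2
$$

gives $(\beta-\rho_+)\|F(w)\|^2\le0$. Hence $\bar x=w$ is a zero. Since the distance to every zero converges and every weak cluster point is a zero, Opial's lemma (Bauschke & Combettes, 2017, Lemma 2.47) gives weak convergence.

If $\mu>0$, then $\|F(x)\|\ge\mu\|x-x_\star\|$, so $\|T_F(x)-x_\star\|^2\le(1-\alpha^2\mu^2/16)\|x-x_\star\|^2$. Together with (10), this proves linear convergence.

Finally, a fixed state satisfies $\operatorname{Sw}(x,E)=-E$. By (9), $\mathcal R=0$, so also $\operatorname{Sw}(x,E)=E$. Thus $E=0$ and $T_F(x)=x$, which implies $F(x)=0$. The converse is immediate. □

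## 6 Sharpness via a nonlinear cycle

Suppose now that $p\le0$ on $\mathbb N^s$. We need a globally defined operator that passes every test with nonzero memory. Pairwise inequalities do not guarantee that such an operator exists, so we give a different sufficient condition.

Call a Lipschitz function $d:U\times V\to[0,\infty)$ *regular* if $\liminf_{\|z\|\to\infty}d(z)/\|z\|>0$ and, for some $C$,

$$
d(z)\le C\max\{d(z_1),d(z_2)\}\quad\text{whenever $z_1,z_2$ are aligned and }z\in[z_1,z_2].\tag{11}
$$

By the growth and Lipschitz conditions, (11) is automatic when the maximum exceeds any fixed positive number. It therefore suffices to check it when the maximum is small.

Recall that $\Phi$ is $\kappa$-*cocoercive* if $\langle\Phi(z)-\Phi(z'),z-z'\rangle\ge\kappa\|\Phi(z)-\Phi(z')\|^2$ for all $z,z'$.

**Theorem 6.1.** *Let $d$ be regular and $\frac12\le\kappa<1$. Let $t_1,\dots,t_l$ be distinct points with $d(t_i)>0$, and let $\sigma_i\in\{0,1\}$. There is a $1$-Lipschitz map $\Phi$ on $U\times V$ such that:*

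(a) *both $\Phi$ and $I-\Phi$ are $\kappa$-cocoercive;*

(b) *$\Phi=P$ on $\{d=0\}$;*

(c) *$\Phi(z)=c_i+\sigma_i(z-t_i)$ near $t_i$, for some rational vector $c_i\ne Pt_i$.*

The proof is in Appendix A.2. We apply it to the following function.

**Lemma 6.2.** *There is a regular function $d$, with $d(t)>0$ and $d(2t)>0$, that vanishes on $S$ and at every $z_p$ for which $p\le0$ on $\mathbb N^s$.*

*Proof.* **A polyhedral set.** Let $\mathcal B_0$ be the following set of pairs $(a,v)$:

$$
\begin{aligned}
\mathcal B_0={}&\big(\operatorname{conv}\{0,2e_1,\dots,2e_m\}\times\{0\}\big)\cup\big(\{0\}\times\operatorname{conv}\{\pm e_1,\dots,\pm e_m\}\big)\\
&\cup\bigcup_i\big([0,e_i]\times[0,e_i]\big)\cup\bigcup_i\big([-e_i,e_i]\times\{e_i\}\big).
\end{aligned}
$$

Its sections at $v=0$ and $a=0$ are the two displayed convex hulls. Every other nonempty section is a point, $[0,e_i]$ or $[-e_i,e_i]$. Choose a cube $Q'$ containing $Q$ and all the sets $\Pi_iQ$ and $(\Pi_i-I)Q$, and put

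$$
\mathcal B=\{(a,y;v):(a,v)\in\mathcal B_0,\ y\in Q'\}\cup\bigcup_i\{(e_i,y;v):y\in Q',\ \Pi_iy=y,\ v\in[e_i,2e_i]\}.
$$

The added pieces create convex sections at new values of $v$, and extend some sections $[0,e_i]$ at fixed $u$ to $[0,2e_i]$. Thus $\mathcal B$ is a biconvex finite union of polytopes. It contains $S$ and every $z_p$.

**The function.** The closed convex cone $K=\{w\in W:w\le0\text{ on }\mathbb N^s\}$ is invariant under every $A_i$. Hence $K\times K$ is invariant under every $\Pi_i$, and $\varphi(y)=\operatorname{dist}(y,K\times K)$ satisfies $\varphi(\Pi_iy)\le\|\Pi_i\|\varphi(y)$. Let $M$ bound $\varphi$ and all $\varphi\circ\Pi_i$ on $Q'$. Define the convex Lipschitz functions

$$
\begin{gathered}
\psi_0=\|v\|+\Big[\varphi(y)-M\sum_ja_j\Big]_++\sum_i\Big[\varphi(\Pi_iy)-M\sum_{j\ne i}a_j\Big]_+,\\
\psi_i=|2-v_i|\quad(1\le i\le m),\qquad\psi_-=\Big|1+\sum_jv_j\Big|,
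\end{gathered}
$$

and set

$$
\psi=\min\{\varphi,\psi_0,\psi_1,\dots,\psi_m,\psi_-\},\qquad d=\operatorname{dist}(\cdot,\mathcal B)+\psi .
$$

The three types of points in (4) are zeros of $\psi_0$, $\psi_i$ and $\psi_-$, respectively. For the first type this uses $\Pi_i(\Pi_i-I)=0$. The function $\varphi$ vanishes at the other points of $S$, and at $z_p$ when $p\in K$. At $t$ and $2t$, every entry of the minimum is at least one, because members of $K$ have nonpositive constant term. It remains to prove (11).

**Aligned points in $\mathcal B$.** Let $z_1,z_2\in\mathcal B$ be aligned, with $\psi(z_1),\psi(z_2)\le r<1$. We show that $\psi\le Cr$ on their segment. Select a minimizing entry at each endpoint. If the entries coincide, convexity suffices, so assume that they differ.

Suppose the points have the same $v$. If either entry is $\psi_-$ or some $\psi_i$ with $i\ge1$, it is constant along the segment. Otherwise, say, $\varphi(z_1)\le r$ and $\psi_0(z_2)\le r$. Then $\|v\|\le r<1$, so the $a$-coordinates of $z_1\in\mathcal B$ are nonnegative. It follows that $\psi_0(z_1)\le(2+\sum_i\|\Pi_i\|)r$, and convexity of $\psi_0$ applies.

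Suppose the points have the same $u=(a,y)$. It is enough to show that $\varphi(y)\le r$, which is clear if either entry is $\varphi$. On $\mathcal B$, the inequality $\psi_i<1$ with $i\ge1$ forces $a=e_i$ and $\Pi_iy=y$, whereas $\psi_-<1$ forces $a=0$. These possibilities are mutually exclusive. Hence, if neither entry is $\varphi$, one of these possibilities holds and the other entry is $\psi_0$. In each case the definition of $\psi_0$ gives $\varphi(y)\le r$.

**Arbitrary aligned points.** Let $d(z_1),d(z_2)\le r$. Choose polytopes $\mathcal B',\mathcal B''$ from the finite union $\mathcal B$ within distance $r$ of $z_1,z_2$. Their projections onto the coordinate shared by $z_1,z_2$ are within $2r$ of each other. There are finitely many pairs of compact projections, so for $r$ below a fixed threshold these projections intersect.

The pairs in $\mathcal B'\times\mathcal B''$ that share this coordinate thus form a nonempty polyhedron. The bound of Hoffman (1952) states that the distance to a nonempty polyhedron is at most a constant times the violation of its defining inequalities. It gives an aligned pair $z_1',z_2'\in\mathcal B$ within $O(r)$ of $z_1,z_2$. For small $r$, the preceding case and biconvexity of $\mathcal B$ give $d=O(r)$ on $[z_1',z_2']$. Lipschitz continuity transfers this bound to $[z_1,z_2]$. □

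**Theorem 6.3.** *The constants $z_0$ and $\delta$ can be chosen so that one operator $F\in\mathcal F$ on $\mathbb R^n$, with $F(0)=0$, has the following property. Whenever $p\le0$ on $\mathbb N^s$, the method $\mathsf M_p$ alternates between $(z_0,I)$ and $(-z_0,-I)$, and $\|F\|\ge1$ at every query.*

*Proof.* Take $d$ from Lemma 6.2. Choose a rational $z_0=(u_0;v_0)$ with both components large, and set

$$
\tilde d(z)=\min\{d(z-z_0),\ d(-z-z_0),\ \|z\|\}.
$$

The sublevel sets at height one of the three entries have pairwise disjoint projections onto $U$, and likewise onto $V$. Aligned points with $\tilde d<1$ therefore have the same minimizing entry, so $\tilde d$ is regular. For large $z_0$ it is positive at $\pm(z_0+t)$ and $\pm(z_0+2t)$. We may also assume that $\|v_0\|\ge1+\|z\|$ for every point $z$ occurring in a test, uniformly in $p$ and $\delta\in(0,1)$.

Apply Theorem 6.1 to $\tilde d$ with $\kappa=\max\{\frac12,-\rho\}$. Prescribe $\sigma_i=1$ at $\pm(z_0+t)$ and $\sigma_i=0$ at $\pm(z_0+2t)$. Choose a rational $\delta\in(0,1)$ smaller than the radii of the four resulting neighborhoods. The operator

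$$
F=\mu I+(1-\mu)\Phi
$$

belongs to $\mathcal F$ and vanishes at $0$.

For this operator, the residual (5) vanishes exactly when $\Phi(x+Ez)-\Phi(x+Ez')=\sigma E(z-z')$. At $(x,E)=\pm(z_0,I)$, the first two groups of tests satisfy this identity by Theorem 6.1(b), and the last group does by Theorem 6.1(c). Hence the sweep leaves $E$ unchanged. Moreover, $F(x)=EP_\mu z_0$, so (8) sends $(x,E)$ to $(-x,-E)$.

All inner iterations (6) are constant along this orbit. Each query is therefore $\pm(z_0+z)$ for a point $z$ occurring in a test, and there $\|F\|\ge\|P_\mu z_0\|-\|z\|\ge1$. □

## 7 Conclusion

Exact convergence regions of stationary methods can be arbitrary effectively open sets, and no other sets occur for linear convergence on strongly monotone operators. Thus no computable combination of Lyapunov searches, strengthened inequalities and counterexample searches settles every method.

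The methods constructed here are large, make many calls per iteration, and are analyzed with arbitrary initial memory. Our results concern exact convergence and do not assert that a worst-case rate is hard to approximate. We leave open whether convergence is decidable for one-call or memoryless methods, for gradients of convex–concave functions, or under the weak-Minty condition alone.

## A Additional proofs

### A.1 Proofs for Section 3

We use two classical results. By the Davis–Putnam–Robinson–Matiyasevich theorem, every recursively enumerable set of tuples of natural numbers is a projection of the natural-number zeros of an integer polynomial (Matiyasevich, 1993). By Tarski (1951), first-order sentences about the ordered field of real numbers, with rational coefficients, are decidable.

*Proof of Theorem 3.2.* Choose an integer polynomial $R$ such that $(a,b,c)$ is one of the triples defining $\mathcal O$ if and only if $R(a,b,c,\nu)=0$ for some tuple $\nu$ of natural numbers. Set

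$$
p_\tau(a,b,c,\nu)=\lambda\Big(b^2\big(1-R(a,b,c,\nu)^2\big)-\|c\tau-a\|^2\Big).
$$

Here $\lambda>0$ is rational and small enough that all coefficients lie in $[-1,1]$ for $\tau\in[0,1]^q$. At a tuple of natural numbers, $p_\tau$ is positive exactly when $R=0$ and $\|c\tau-a\|<b$. Thus $p_\tau$ takes a positive value on such tuples if and only if $\tau\in\mathcal O$. The methods $\mathsf M_{p_\tau}$ form a polynomial family, and Theorems 5.5 and 6.3 give all the assertions. □

*Proof of Corollary 3.3.* Let $\mathsf H\subset\{1,2,\dots\}$ be recursively enumerable and undecidable.

For (a), let $\mathcal O$ be the union of the intervals with center $2^{-j}$ and radius $2^{-j-2}$, for $j\in\mathsf H$. The rational coefficients of $\mathsf M_{2^{-j}}$ are computable from $j$, and this method converges if and only if $j\in\mathsf H$.

For (b), follow Specker (1949) and put $\Omega=\sum_{j\in\mathsf H}4^{-j}$. This number is not computable, since approximations of known accuracy would decide $\mathsf H$. Its partial sums along an enumeration of $\mathsf H$ show that $[0,\Omega)$ is effectively open.

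For (c), the existence of a pseudo-cycle is decidable by Tarski's theorem. Every nonconvergent method $\mathsf M_{2^{-j}}$ in (a) has one, by Theorem 3.2(b). If none of the convergent ones did, $\mathsf H$ would be decidable. □

*Proof of Theorem 3.4.* Theorem 3.2 gives one direction. For the other, fix a polynomial family and translate so that $x_\star=0$. One iteration increases $\mathcal V$ by at most a constant factor. By scaling and stationarity, $\mathsf M_\tau$ therefore converges linearly if and only if there is $k\ge1$ such that $\mathcal V_k<\frac12$ on every orbit with $\mathcal V_0=1$.

The first $k$ iterations lie in the span of $x_0$, the columns of $E_0$ and the $kN$ oracle answers. Restricting $F$ to this span and projecting its values onto it preserves these iterations. It also preserves (2), since $\rho=0$. After taking a direct sum with an identity map, we may assume that $\mathcal H=\mathbb R^{1+n+kN}$.

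Enumerate the rational points of this space. Let $\mathcal N_{k,j}$ be the set of $\tau$ for which one can choose an initial state, $kN$ oracle answers, and values at the first $j$ rational points such that:

- $\mathcal V_0=1$ and $\mathcal V_k\ge\frac12$;
- all the point–value pairs, together with $(0,0)$, satisfy (2) pairwise.

Comparison with $(0,0)$ bounds all these variables, successively along the orbit. Hence $\mathcal N_{k,j}$ is compact. It also has a first-order description computable from $k$ and $j$.

If $\tau\in\bigcap_j\mathcal N_{k,j}$, a diagonal subsequence gives an orbit segment and values at all rational points that together satisfy (2). These values extend by continuity to an operator in $\mathcal F$ that generates the segment and vanishes at $0$. Conversely, any orbit with $\mathcal V_0=1$ and $\mathcal V_k\ge\frac12$ places $\tau$ in every $\mathcal N_{k,j}$. The region of linear convergence is thus

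$$
\bigcup_{k,j}\big([0,1]^q\setminus\mathcal N_{k,j}\big).
$$

Tarski's theorem lets us enumerate the rational balls that miss some $\mathcal N_{k,j}$, so the region is effectively open. □

*Proof of Proposition 3.5.* Use the space $W$ from the proof of Corollary 3.3(a). Apply Theorem 6.1 to the function in Lemma 6.2, with $\kappa=\max\{\frac12,-\rho\}$, $t_1=t$ and $\sigma_1=0$. Put $F=\mu I+(1-\mu)\Phi$, and let $\mathcal D$ be its graph over $S\cup\{t\}$. These data are rational, and $F(t)\ne P_\mu t$.

If $p\le0$ on $\mathbb N^s$, then $F$ also interpolates $(z_p,\mu z_p)$. Conversely, for any interpolant $F'\in\mathcal F$, the set $\{z:F'(z)=P_\mu z\}$ is biconvex, by Lemma 5.3 applied to $F'-\mu I$ and $(I-F')/2$. It contains $S\cup\{z_p\}$ and omits $t$. Lemma 4.1 gives $p\le0$ on $\mathbb N^s$. Taking $p=p_{2^{-j}}$ shows that deciding interpolability would decide $\mathsf H$. □

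### A.2 Proof of Theorem 6.1

We first construct a Lipschitz field $\Gamma=(\Gamma_U,\Gamma_V)$ that vanishes on $\{d=0\}$ and, with $\omega=\min\{d,1\}^5$, satisfies almost everywhere

$$
\|D\Gamma\|\le C\omega,\qquad \operatorname{sym}\partial_u\Gamma_U\succeq c\,\omega^2I,\qquad\operatorname{sym}\partial_v\Gamma_V\succeq c\,\omega^2I.\tag{12}
$$

Here $c>0$ and $\operatorname{sym}$ denotes the symmetric part. The construction sums over dyadic scales, as in Whitney's extension method. We then use $\Gamma$ to perturb $P$.

**Step 1: one scale.** Rescale $d$ so that it is $1$-Lipschitz. Choose $R$ such that $\{d\le2\}$ lies in the ball $B_R$ about the origin. By (11) and Carathéodory's theorem, there is $\Lambda\ge1$ with the following property: if points with $d\le r$ share the same $u$, or the same $v$, then $d\le\Lambda r$ on their convex hull.

Fix $r\in\{1,\frac12,\frac14,\dots\}$. By rescaling a periodic partition of unity on $V$, obtain a smooth partition $(\chi_j)$ such that $\chi_j$ is supported within distance $r$ of a point $v_j$ and $\sum_j\|\nabla\chi_j\|\le C/r$. Define

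$$
\begin{gathered}
K_j=\operatorname{conv}\{u:d(u;v_j)\le2r\},\qquad h_j(u)=\operatorname{dist}(u,K_j)^2+r^2\Big(\frac{\|u\|^2}{R^2}-1\Big),\\
g_r(u;v)=\sum_j\chi_j(v)\,[h_j(u)]_+\nabla h_j(u).
\end{gathered}
$$

If $K_j$ is empty, replace the distance by the constant $2$. Each $h_j$ is $2r^2/R^2$-strongly convex and nonpositive on $K_j$. On $\{\|u\|\le3R\}$, both $h_j$ and $\nabla h_j$ are bounded and Lipschitz, uniformly in $j$ and $r$. Consequently $g_r$ is bounded by $C$ and is $C/r$-Lipschitz on $B_{3R}$. It is monotone in $u$, because $[h_j]_+\nabla h_j$ is the gradient of the convex function $\frac12[h_j]_+^2$.

If $d(u;v)\le r$ and $\chi_j(v)\ne0$, then $u\in K_j$. Hence $g_r=0$ on $\{d\le r\}$.

Suppose instead that $d(u;v)>(2\Lambda+3)r$ and $\chi_j(v)\neq0$. Every $u'\in K_j$ has $d(u';v_j)\le2\Lambda r$, so $\|u-u'\|>2r$. Thus $h_j(u)\ge3r^2$, and this also holds when $K_j$ is empty. The Hessian of $\frac12h_j^2$ is $\nabla h_j\nabla h_j^\top+h_j\nabla^2h_j$ almost everywhere. Therefore

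$$
\partial_ug_r\succeq\frac{6r^4}{R^2}I\qquad\text{almost everywhere on }\{d>(2\Lambda+3)r\}.\tag{13}
$$

**Step 2: summing the scales.** On $B_{3R}$, put $g=\sum_rr^6g_r$. The series converges in the Lipschitz norm and vanishes on $\{d=0\}$. Only scales $r\le d(z)$ contribute to its derivative at $z$, so almost everywhere

$$
\|Dg(z)\|\le C\sum_{r\le\min\{d(z),1\}}r^5\le C'\omega(z).
$$

If $d(z)>0$, the largest scale with $(2\Lambda+3)r<d(z)$ is at least $\min\{d(z),1\}/(4\Lambda+6)$. Applying (13) at that scale and monotonicity at the others gives $\partial_ug\succeq c\,\omega^2I$. Exchanging $U$ and $V$ produces a $V$-valued field $g'$ with the corresponding properties.

Let $\zeta$ be smooth, equal to one on $B_{2R}$ and compactly supported in the interior of $B_{3R}$. Set

$$
\Gamma(z)=\zeta(z)\big(g(z),g'(z)\big)+\lambda\big(z-\operatorname{proj}_{B_R}z\big).
$$

The map $I-\operatorname{proj}_{B_R}$ vanishes on $B_R$. Its Jacobian is positive semidefinite almost everywhere and at least $\frac12I$ outside $B_{2R}$. Since $\omega=1$ outside $B_R$, a sufficiently large $\lambda$ gives (12) on the whole space.

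**Step 3: the two inequalities.** For $\vartheta\ge0$, let $\mathcal K(\vartheta)$ be the set of matrices $A$ such that

$$
\langle B\xi,\xi\rangle-\kappa\|B\xi\|^2\ge\vartheta\|\xi\|^2\qquad\text{for all }\xi\text{ and }B\in\{A,I-A\}.
$$

These sets are closed and convex. Since $\kappa\ge\frac12$, the inequality for $I-A$ shows that $A$ has operator norm at most one. A Lipschitz map whose Jacobian lies in $\mathcal K(0)$ almost everywhere is $1$-Lipschitz and satisfies (a). Indeed, mollification and averaging along segments both keep the Jacobian in $\mathcal K(0)$.

Put $\Phi_0=P+\varepsilon(\Gamma_U,-\Gamma_V)$. At a point where (12) holds, and for $\xi=(\xi_U,\xi_V)$, write $\eta=D\Gamma\,\xi$ and

$$
b=D\Phi_0\,\xi=(\varepsilon\eta_U,\ \xi_V-\varepsilon\eta_V),\qquad b'=\xi-b=(\xi_U-\varepsilon\eta_U,\ \varepsilon\eta_V).
$$

Then $\langle b,b'\rangle=\varepsilon\langle\eta,\xi\rangle-\varepsilon^2\|\eta\|^2$. Let $\underline b=\min\{\|b\|,\|b'\|\}$. The formulas for $b$ and $b'$ give $\min\{\|\xi_U\|,\|\xi_V\|\}\le\underline b+C\varepsilon\omega\|\xi\|$. With the constants of (12), it follows that

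$$
\langle\eta,\xi\rangle\ge c\,\omega^2\|\xi\|^2-2C\omega\|\xi_U\|\|\xi_V\|\ge(c-2C^2\varepsilon)\omega^2\|\xi\|^2-2C\omega\|\xi\|\,\underline b .
$$

Completing the square in $\underline b$ yields

$$
\langle b,b'\rangle+(1-\kappa)\underline b^2\ge\varepsilon\Big(c-3C^2\varepsilon-\frac{C^2\varepsilon}{1-\kappa}\Big)\omega^2\|\xi\|^2 .
$$

The left side is the smaller of $\langle b,\xi\rangle-\kappa\|b\|^2$ and $\langle b',\xi\rangle-\kappa\|b'\|^2$. For a sufficiently small fixed $\varepsilon>0$, we conclude that

$$
D\Phi_0\in\mathcal K(c\varepsilon\omega^2/2)\qquad\text{almost everywhere}.\tag{14}
$$

Thus $\Phi_0$ is $1$-Lipschitz and satisfies (a) and (b).

**Step 4: the prescribed affine pieces.** Choose disjoint closed balls of radius $\varrho$ about the points $t_i$, all contained in $\{d>0\}$. By (14), $D\Phi_0\in\mathcal K(\vartheta)$ almost everywhere on these balls, for some $\vartheta\in(0,\frac3{16}]$. For $0<r<\varrho/2$, choose a rational $c_i\ne Pt_i$ within distance $r$ of $\Phi_0(t_i)$, and define

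$$
\Psi_i(z)=c_i+\tfrac12(z-t_i)+\big(\sigma_i-\tfrac12\big)\operatorname{proj}_{B_r}(z-t_i).
$$

This map has the form required in (c) within distance $r$ of $t_i$. Its Jacobian is symmetric with eigenvalues in $[0,1]$, so it lies in $\mathcal K(0)$. For $\|z-t_i\|>2r$ the eigenvalues lie in $[\frac14,\frac34]$, so the Jacobian lies in $\mathcal K(\frac3{16})$.

Let $\Phi=\Psi_i$ where $\|z-t_i\|\le2r$, and let $\Phi=\Phi_0$ outside the balls of radius $\varrho$. On each remaining annulus, set

$$
\Phi=\chi\Psi_i+(1-\chi)\Phi_0,\qquad\chi(z)=\frac{\log(\varrho/\|z-t_i\|)}{\log(\varrho/(2r))}.
$$

There $\|\Psi_i(z)-\Phi_0(z)\|\le3\|z-t_i\|$. Hence $D\Phi$ differs from $\chi D\Psi_i+(1-\chi)D\Phi_0\in\mathcal K(\vartheta)$ by at most $3/\log(\varrho/(2r))$. Since $\vartheta>0$ and $\mathcal K(\vartheta)$ is bounded, a sufficiently small $r$ gives $D\Phi\in\mathcal K(0)$ almost everywhere. The map $\Phi$ is Lipschitz and agrees with $\Phi_0$ on $\{d=0\}$, so it has all the required properties. □
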